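\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\dev}{\operatorname{dev}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\pmax}{p_{\max}}

\title{Approximating late work and unit time resource leveling with a shift close to the size of one job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The late work of $n$ jobs with a common due date on $m$ identical machines may be zero, so it can be approximated only after a positive {\em shift\/} is added to it. Gy\"orgyi and Kis gave an approximation scheme for a shift proportional to the total processing time. We ask how small the shift can be, and we show that the right scale is the largest processing time $\pmax$. We approximate the late work within an additive error of $O(\pmax\log^4 m)$ in polynomial time. If the late work of each machine is raised to a fixed rational power $q>1$, then we obtain an efficient approximation scheme for the shift $c\cdot\pmax^q$, for any constant $c>0$. In fact, we minimize the $\ell_q$ norm of the late works within $\varepsilon\pmax$, whatever the number of machines. In contrast, for any $q\geq 1$ and $\alpha>0$, the shift $\pmax^q/n^\alpha$ permits no constant factor approximation unless $P=NP$. The algorithms respect a common bound on the number of jobs per machine. Hence they apply to resource leveling with unit time jobs and a common deadline, including the quadratic objective.
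\end{abstract}

\section{Introduction}
The late work criterion of \citet{blazewicz} measures the amount of processing done after the due date. \citet{gk} study it for identical machines with a common due date and a bound on the number of jobs per machine. They show that this problem is a resource leveling problem in disguise. Since the optimum can be zero, they add a shift to the objective function. They prove that a constant shift admits no approximation scheme unless $P=NP$, whereas a shift proportional to the total processing time $p_{sum}$ admits one.

In this paper we ask for the {\em smallest\/} shift that makes these problems approximable. There are three reasons to do so.
\begin{enumerate}[i)]
\item The two known shifts are far apart. Dealing out the sorted jobs cyclically already gives an error of at most $m\cdot\pmax$. Thus an error of $\varepsilon p_{sum}$ is informative only if the average machine load is below $\pmax/\varepsilon$.
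\item In resource leveling it is customary to square the deviations from the target level \citep{burgess}. The optimum can again be zero, and it is natural to ask whether the exponent affects the necessary shift.
\item The known additive schemes for load balancing allow an error of $\varepsilon\pmax$ on {\em every\/} machine. They leave open whether all the machines together can do with such an error.
\end{enumerate}
We determine the smallest shift up to a factor of $n^{o(1)}$ if $P\neq NP$, and up to a polylogarithmic factor under the Exponential Time Hypothesis (ETH).

\subsection{Problem formulations and terminology}
There are $n$ jobs with processing times $p_j$, a common due date $d$, and $m\geq 2$ identical machines. Each machine may receive at most $N$ jobs, where $mN\geq n$. All these data are part of the input, and $N=n$ gives the problem without capacities. The {\em load\/} $\ell_i(S)$ is the total processing time on machine $i$ in schedule $S$. For a fixed rational $q\geq 1$ let
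\[
Y_q(S)=\sum_{i=1}^m\max\{0,\ell_i(S)-d\}^q,\qquad D_q(S)=\sum_{i=1}^m|\ell_i(S)-d|^q .
\]
Then $Y=Y_1$ is the late work. The problem with shift $T$ is denoted by $P|d_j=d,n_i\leq N|T+Y_q$, and $S^*$ is an optimal schedule.

In the {\em resource leveling problem\/}, unit time jobs with resource requirements $a_j$ are scheduled on identical machines in $C$ time slots. Let $\tilde Y_q$ be the sum of the $q$th powers of the resource usages above a level $L$, and $\tilde D_q$ that of the absolute deviations from $L$. The correspondence of \citet[Theorem 1]{gk} sets $p_j=a_j$, $m=C$ and $d=L$, and takes the number of machines as $N$. It turns the resource usages of the slots into machine loads, and hence $\tilde Y_q$ and $\tilde D_q$ into $Y_q$ and $D_q$.

A polynomial time approximation scheme (PTAS) is {\em efficient\/} (an EPTAS) if its running time is a function of $\varepsilon$ times a fixed polynomial of the input size. Logarithms are binary, and hidden constants may depend on $q$.

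\subsection{Previous work}
Without capacities, \citet{alon} give an EPTAS for a wide class of functions of the loads, and \citet{li} gives one for the early work $p_{sum}-Y$. \citet{palma} prove that the longest processing time rule attains $11/12$ of the optimal early work. \citet{coffman} describe an asymptotic fully polynomial scheme for extensible bin packing, that is, for the shift $md$. \citet{chen} obtain nearly tight running times for approximating $\sum_i\ell_i^q$. All these guarantees are relative to quantities that grow linearly with $m$. If $Y(S^*)=0$ and there are no capacities, then the bin packing algorithm of \citet{hoberg} yields late work $O(d\log m)$. This is better than our bound for $q=1$ when $d=O(\pmax)$, but it deteriorates as $d/\pmax$ grows.

Closest to our work are the additive schemes of \citet{buchem}, which approximate the largest load, the smallest load, or their difference within $\varepsilon\pmax$. \citet{jos} make these schemes efficient. An error of $\varepsilon\pmax$ per machine amounts to $\varepsilon m^{1/q}\pmax$ in the $\ell_q$ norm. We remove the factor $m^{1/q}$ for every $q>1$.

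We borrow several ideas. Alternating between grouping the jobs and fixing the integer part of a configuration LP is due to \citet{kk}. We use a rounding lemma of \citet{buchem}. Mixed integer programs with few integer variables were used for approximation schemes by \citet{jansen}. Fixing residue classes in order to make an integer program behave like a linear one appears in \citet{cslovjecsek}, and in \citet{jos}, who build on work of Koana and Kumabe.

\subsection{Results of the paper}
We begin with the lower bound, which follows by padding.

\begin{theorem}\label{thm:hard}
Let $q\geq 1$ and $\alpha>0$. There is no constant factor approximation algorithm for $P|d_j=d|\pmax^q/n^\alpha+Y_q$ unless $P=NP$. Under ETH, the same holds for the shift $\pmax^q/\log^a n$, for some constant $a=a(q)$.
\end{theorem}

For the late work we come within a polylogarithmic factor of $\pmax$.

\begin{theorem}\label{thm:one}
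There is a polynomial time algorithm for $P|d_j=d,n_i\leq N|Y$ that finds a schedule $S$ with $Y(S)\leq Y(S^*)+O(\pmax\log^4m)$.
\end{theorem}

\begin{corollary}\label{cor:one}
For every constant $c>0$, there is a PTAS for $P|d_j=d,n_i\leq N|c\cdot\pmax\log^5m+Y$.
\end{corollary}

Our main result is that the dependence on $m$ disappears as soon as $q>1$.

\begin{theorem}\label{thm:main}
Let $q>1$ be a fixed rational number. For every $\varepsilon>0$, a schedule $S$ that respects the machine capacities and satisfies
\[
Y_q(S)^{1/q}\leq Y_q(S^*)^{1/q}+\varepsilon\pmax
\]
can be found in time $F(\varepsilon)$ times a fixed polynomial of the input size, for some function $F$. The same holds for $D_q$.
\end{theorem}

\begin{corollary}\label{cor:main}
For every rational $q>1$ and constant $c>0$, there is an EPTAS for $P|d_j=d,n_i\leq N|c\cdot\pmax^q+Y_q$, and likewise for $D_q$.
\end{corollary}

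The correspondence recalled above gives the following.

\begin{corollary}
The resource leveling problem $P|p_j=1|\tilde Y_1$ with $C\geq2$ can be approximated within an additive error of $O(a_{\max}\log^4C)$. For every rational $q>1$ and constant $c>0$, there is an EPTAS for the objectives $c\cdot a_{\max}^q+\tilde Y_q$ and $c\cdot a_{\max}^q+\tilde D_q$.
\end{corollary}

All algorithms are deterministic. The main tool is a grouping of the jobs into $O(w^{-1}\log^3(1/w))$ sizes that costs about $w\cdot\pmax$ per machine, however many jobs a machine has. It rests on a dichotomy. Either the processing times are concentrated around few values, and then rounding them is cheap, or they are spread out at every scale, and then the loads can be made nearly equal.

We apply this tool while doubling $w$. A round loses about $w^{1-1/q}\pmax$ in the $\ell_q$ norm, which is summable exactly if $q>1$. In the end a constant number of machines is left. These cannot be rounded within $\varepsilon\pmax$ unless we prepare for it in advance, and a second, arithmetic dichotomy shows how to prepare.

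\section{Inapproximability of $P|d_j=d|\pmax^q/n^\alpha+Y_q$}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
An instance of 3-PARTITION consists of $3k$ integers in $(B/4,B/2)$ with sum $kB$. The question is whether they form $k$ triples of sum $B$. This is NP-hard even if $B$ is polynomial in $k$ \citep{gj}. Take these integers as processing times, add $t\geq1$ jobs of length $B$, and let $m=k+t$ and $d=B$. If the answer is `yes', then $Y_q(S^*)=0$, and otherwise $Y_q(S^*)\geq1$. Hence a factor $\rho$ approximation algorithm for the shift $T$ decides the instance whenever $\rho T<1$.

For $T=B^q/n^\alpha$ this holds with $t=\lceil(\rho B^q)^{1/\alpha}\rceil$, which is polynomial. For the second statement, start from a 3-SAT formula with $s$ variables. It reduces to an instance with $k,B\leq s^{a_0}$ for a constant $a_0$. Let $t=2^{\lceil\sqrt s\rceil}$ and $a>2a_0q$. Then $B^q/\log^an$ tends to zero, so satisfiability is decided in time $2^{O(\sqrt s)}$, contrary to ETH.
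\end{proof}

\section{A common rounding method}\label{sec:round}
Throughout, $g(\ell)$ is $\max\{0,\ell-d\}$ or $|\ell-d|$, and the {\em cost\/} of a schedule is $(\sum_ig(\ell_i)^q)^{1/q}$. The function $g$ is non-negative, convex and 1-Lipschitz. We may assume $N\leq n$. We may also assume $m\leq n$, since otherwise one job per machine is optimal. We add jobs of length zero so that every machine must get exactly $N$ jobs, and we scale the data so that $\pmax=1/2$.

\subsection{Fractional schedules}
A {\em width\/} is a number $w=2^{-k}$ with $k\in\mathbb Z_{\geq0}$. The {\em $w$-cells\/} are the intervals $[iw,(i+1)w)$ that partition $[0,1)$. We will choose two widths $w_1\leq1/m$ and $\zeta\leq w_1^2/N$. All processing times are rounded down to the set $V=\zeta\mathbb Z\cap[0,1)$ of {\em sizes\/}. This changes the cost of any schedule by at most $mN\zeta\leq w_1$.

A {\em portion\/} is a vector $\nu\in\mathbb Q_{\geq0}^V$, viewed as a fractional multiset of jobs. It has {\em count\/} $|\nu|=\sum_v\nu_v$ and {\em load\/} $p(\nu)=\sum_vv\nu_v$. Sorting it and cutting it at half of its count gives its {\em lower\/} and {\em upper half\/}. It is {\em $w$-integral\/} if its count in each $w$-cell is an integer. The portion of all jobs is $\mu_0$. A {\em configuration\/} is an integer portion of count $N$.

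A {\em family\/} $x$ consists of finitely many portions $\sigma$ of count $N$ with weights $x_\sigma>0$. Let $|x|=\sum x_\sigma$ and $\mu(x)=\sum x_\sigma\sigma$. A family of configurations is a {\em fractional schedule\/}.

We need a cost that tolerates large errors on members of tiny weight. Let $\psi(t)=t^q$ for $0\leq t\leq1$, and $\psi(t)=qt-q+1$ for $t\geq1$. For a function $e$ on the members of $x$, put
\[
\|e\|_x=\inf\Big\{T>0:\sum_\sigma x_\sigma\psi(|e(\sigma)|/T)\leq1\Big\},\qquad \Phi(x)=\|g\circ p\|_x .
\]
Since $\psi$ is convex, $\|\cdot\|_x$ is a monotone norm (the Luxemburg norm). For integer weights it is the $\ell_q$ norm, because then no argument of $\psi$ can exceed 1. So $\Phi$ extends the cost of schedules. We say that $x'$ {\em replaces $x$ with loss\/} $\tau$ if $\Phi(f+x')\leq\Phi(f+x)+\tau$ for every family $f$. When several parts of a family are replaced, the losses add up.

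\begin{prop}\label{prop:loss}
\begin{enumerate}[(a)]
\item Replacing each member $\sigma$ of $x$ by a random portion whose load is within $\alpha+\xi(\sigma)$ of $p(\sigma)$, where $\alpha,\xi\geq0$, has loss $\alpha|x|^{1/q}+q\sum x_\sigma\xi(\sigma)$.
\item If $|x'|=|x|$ and all loads in $x'$ are within $\alpha$ of the average load of $x$, then $x'$ replaces $x$ with loss $\alpha|x|^{1/q}$.
\end{enumerate}
\end{prop}
\begin{proof}
From $\psi(t)\leq\min\{t^q,qt\}$ we get $\|e\|_x\leq|x|^{1/q}\max|e|$ and $\|e\|_x\leq q\sum x_\sigma|e(\sigma)|$. The triangle inequality and the Lipschitz property of $g$ give (a). By Jensen's inequality, replacing the loads of $x$ by their average does not increase $\Phi(f+x)$. So (b) follows from (a).
\end{proof}

We use three rounding lemmas. The first is standard, and the third extends the second to a different width on each machine. Lemmas~\ref{lem:dep} and \ref{lem:laminar} are proved in the Appendix.

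\begin{lemma}\label{lem:dep}
Let the coordinates of a vector $y\geq0$ be partitioned into classes, each with an integer sum. Let $\varphi_1,\dots,\varphi_r$ be vectors such that the entries of $\varphi_t$ within a class differ by at most $\omega_t$. Then there is a random integer vector $\hat y\geq0$ with mean $y$ and the same class sums, which always satisfies $|\varphi_t\cdot(\hat y-y)|\leq r\omega_t$ for all $t$.
\end{lemma}

\begin{lemma}[\citealp{buchem}]\label{lem:slot}
Suppose jobs of lengths in $[0,1)$ are assigned fractionally so that each machine has an integer count in each $w$-cell. Then one can find in polynomial time an integral assignment with the same counts, in which each load changes by at most $w$.
\end{lemma}
This is Lemma~11 of their arXiv version with target intervals of length zero. Their procedure only swaps jobs of the same size class, so it keeps the counts.

\begin{lemma}\label{lem:laminar}
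Let $\mu_0=\nu_1+\dots+\nu_m$, where $\nu_i$ has count $N$ and is $w^{(i)}$-integral for a width $w^{(i)}\geq w_1$. Then one can find in polynomial time a feasible schedule with $|\ell_i-p(\nu_i)|\leq2w^{(i)}$ for all $i$.
\end{lemma}

\subsection{Reducing the number of sizes}
A {\em $w$-grouping\/} of a portion $\mu$ writes it as a sum of portions, called {\em groups\/}, each lying in one $w$-cell. The {\em grouped portion\/} arises by giving all jobs of a group the mean size of the group, rounded down to $V$. To {\em undo\/} the grouping, we substitute for each job of size $v$ the sum of the groups rounded to $v$, scaled to count 1. This linear map sends the grouped portion back to $\mu$. It keeps the counts in the $w$-cells, and it changes the load of a portion of count $N$ by at most $N\zeta$.

A grouping of $\mu(x)$ {\em has loss\/} $\tau$ if some fractional schedule $x'$ replaces $x$ with loss $\tau$, and $\mu(x')$ is the grouped portion. We will have to compute the groupings, but not $x'$. In this subsection $w$ is a width with $w_1\leq w\leq1/4$, $x$ is a fractional schedule with $0<|x|\leq w^{-2}$, and $\Lambda=1+\log(1/w)$.

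First we treat concentrated sizes. For a set $Z\subset[0,1]$ of {\em centers\/}, let $\varphi(v)$ be the distance of $v$ from $Z$, and $\dev_Z(\sigma)=\sum_v\sigma_v\varphi(v)$. We call $x$ {\em $(Z,B)$-light\/} if
\[
\sum_\sigma x_\sigma\max\{0,\dev_Z(\sigma)-B\}\leq B .
\]

\begin{lemma}\label{lem:light}
Let $x$ be $(Z,B)$-light, where $|Z|\leq h$, $B\geq2w$ and $hB\geq1$. One can compute a $w$-grouping of $\mu(x)$ with $O(\frac{hB}{w}\log\frac{hB}{w})$ groups and loss $O(w|x|^{1/q}+w)$. Moreover, $x'$ can be chosen $(Z,B+25w)$-light, and so that it arises by replacing each configuration by a random one with the same counts in the $w$-cells.
\end{lemma}
\begin{proof}
Let $\lambda=w/B$. Cut $[0,1)$ at the boundaries of the $w$-cells, at the centers, halfway between consecutive centers, and wherever $\varphi$ equals $w(1+\lambda)^i$ for an integer $i\geq0$. This gives $O(1/w+h\lambda^{-1}\log(1/w))$ {\em pieces\/}, and $\varphi$ is affine with slope $\pm1$ on each. The pieces on which $\varphi\leq w$ are the {\em cores\/}. There are at most $4h$ of them.

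Each other piece forms one group, whose mean is within $\lambda\varphi(v)$ of each of its sizes $v$. In a core, $\varphi$ may range over too many scales for this. There we use the following claim, which is proved in the Appendix.

\begin{claim}\label{claim:core}
The part $\mu$ of $\mu(x)$ in a core can be cut into $O(\lambda^{-1}\log\frac{hB}{w})$ groups with the following property. Each size $v$ has a probability distribution $\pi_v$ on the groups such that $\sum_v\mu_v\pi_v$ is the vector of group counts. The expected group mean under $\pi_v$ is within $\lambda\varphi(v)+\xi_v$ of $v$, where $\xi_v\geq0$ and $\sum_v\mu_v\xi_v\leq6w/h$.
\end{claim}

Outside the cores, let $\pi_v$ be concentrated on the group of $v$, and let $\xi_v=0$. For a configuration $\sigma$, apply Lemma~\ref{lem:dep} to the vector $\sum_v\sigma_v\pi_v$. The classes are the $w$-cells, and the two vectors $\varphi_t$ list the group means and their distances from $Z$. After rounding the means to $V$, we obtain a random configuration with the same counts as $\sigma$ in the $w$-cells. Both its load and its value of $\dev_Z$ differ from those of $\sigma$ by at most
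\[
\lambda\dev_Z(\sigma)+\sum_v\sigma_v\xi_v+2w+N\zeta\leq4w+\xi(\sigma),
\]
where $\xi(\sigma)=\lambda\max\{0,\dev_Z(\sigma)-B\}+\sum_v\sigma_v\xi_v$. We have $\sum x_\sigma\xi(\sigma)\leq w+24w$. This gives the lightness of $x'$, and Proposition~\ref{prop:loss}(a) gives the loss.
\end{proof}

Now we turn to spread sizes. For a width $s$, let $\spr_s(\nu)$ be the sum, over the $s$-cells, of the load of the upper half minus the load of the lower half of $\nu$ in the cell. Equivalently, it is the total distance of the jobs from the medians of their $s$-cells.

\begin{lemma}\label{lem:spread}
Let $\nu=\mu(x)/|x|$, and suppose $\spr_s(\nu)\geq12\Lambda s$ for all widths $s\geq w$. One can compute a $w$-grouping of $\mu(x)$ with $O(\Lambda/w)$ groups and loss $2w|x|^{1/q}$.
\end{lemma}
\begin{proof}
We group $\nu$, and construct a random configuration whose mean is the grouped portion and whose load is within $2w$ of $p(\nu)$. By Proposition~\ref{prop:loss}(b) this suffices.

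Since $N\geq\spr_1(\nu)\geq12\Lambda$, the number $N'=\lfloor N/(2\Lambda)\rfloor$ is at least $N/(4\Lambda)$. Split $\nu$ proportionally into $\Lambda$ {\em layers\/} of count $N'$, one for each width $s\geq w$, and a {\em base\/} of count at least $N/2$. Split the base into its halves $\nu^-$ and $\nu^+$. Split layer $s$ into halves within each $s$-cell. Cutting all these parts along the $w$-cells gives at most $2(\Lambda+1)/w$ groups. For now, each job has the exact mean size of its group.

In layer $s$, match the lower half of each $s$-cell fractionally to the upper half, and double the weights. This gives a vector of sum $N'$ on pairs of groups. We view a pair as a {\em slot\/}, to be filled with one job from either of its two groups. The {\em midpoint\/} of a slot is the average of its two sizes, and its {\em gap\/} is their difference, which lies in $[0,s]$. The weighted sum of the midpoints is the load of the layer. The weighted sum of the gaps is $2(N'/N)\spr_s(\nu)\geq6s$. The configuration is drawn in three steps.

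First, use Lemma~\ref{lem:dep} with one class and $r=2$ to draw $N'$ slots in each layer $s$. Their midpoints sum to the load of the layer up to an error of 2, and their gaps sum to some $\Delta_s\geq4s$. The total error $e_0$ of all layers has mean zero, and $|e_0|\leq2\Lambda$.

Second, let $\Delta=p(\nu^+)-p(\nu^-)\geq6\Lambda$. The portion $(1+e_0/\Delta)\nu^-+(1-e_0/\Delta)\nu^+$ has the base as its mean, and it cancels the error $e_0$. Round it by Lemma~\ref{lem:dep} with one class and $r=1$. Let $e$ denote the current load minus $p(\nu)$, where unfilled slots are counted at their midpoints. Now $|e|\leq1$, and $e$ has mean zero conditionally on the slots drawn.

Third, fill the layers in the order $s=1,1/2,\dots,w$. Before layer $s$ is filled, $|e|\leq2s$, and $e$ has mean zero conditionally on the slots. In each slot of the layer, give weight $1/2-e/\Delta_s\in[0,1]$ to the upper group and the rest to the lower group. This cancels $e$. Round by Lemma~\ref{lem:dep}, with the slots as classes and $r=1$. The new error is at most $s$, and its conditional mean is again zero.

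Conditionally on the slots, each slot takes its upper group with probability $1/2$. Hence every group is used with the right expectation. The final error is at most $w$, and rounding the means to $V$ adds at most $N\zeta\leq w$.
\end{proof}

\begin{prop}\label{prop:group}
There is an integer constant $C_0\geq1$ such that one can always compute a $w$-grouping of $\mu(x)$ with at most $G(w):=C_0w^{-1}\log^3(1/w)$ groups and loss $O(w|x|^{1/q}+w\Lambda)$.
\end{prop}
\begin{proof}
Let $y=x$, and repeat the following while $|y|>w^q$. If Lemma~\ref{lem:spread} applies to $y$, then use it and stop. Otherwise $\spr_s(\mu(y)/|y|)<12\Lambda s$ for some width $s\geq w$. Let $Z$ consist of the medians of $\mu(y)$ in the $s$-cells. By Markov's inequality, half of the weight of $y$ lies on configurations with $\dev_Z\leq24\Lambda s$. Remove such a half from $y$, and apply Lemma~\ref{lem:light} to it with $h=1/s$ and $B=24\Lambda s$. This creates $O(\Lambda^2/w)$ groups.

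There are $O(\Lambda)$ repetitions. The removed weights decrease geometrically, so their losses sum to $O(w|x|^{1/q}+w\Lambda)$. If we reach $|y|\leq w^q$, then we group $\mu(y)$ by $w$-cells, and round its average by Lemma~\ref{lem:dep} with one class. The loads are then within 2 of the average, so the loss is at most $2|y|^{1/q}\leq2w$.
\end{proof}

\subsection{The iterative algorithm}
Fix a constant width $w_0\leq1/4$ such that $G(w/2)\leq w^{-2}$ for all widths $w\leq w_0$. The following algorithm fixes all but a few machines. It leaves a {\em reserve\/} $x^0$ untouched, which will be needed only in Section~\ref{sec:far}.

\medskip
\textbf{Algorithm $\mathbf A$}

Input: fractional schedules $x^0$ and $x$ of integer total weights with $\mu(x^0+x)=\mu_0$, and a last width $\bar w\in[w_1,w_0]$.
\begin{enumerate}
\item Let $f:=x^0$. For $w=w_1,2w_1,\dots,\bar w$, perform Steps \ref{a:group}--\ref{a:fix}, as long as $x$ is not empty.
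\item Group $\mu(x)$ by Proposition~\ref{prop:group}, and let $\mu'$ be the grouped portion.\label{a:group}
\item In the polytope of fractional schedules $x'$ with $\mu(x')=\mu'$, find a vertex for which $\Phi(f+x')$ is within $w$ of the minimum.\label{a:lp}
\item Let $f:=f+\lfloor x'\rfloor$ and $x:=x'-\lfloor x'\rfloor$. Each unit of $\lfloor x'\rfloor$ is a machine {\em fixed at width\/} $w$.\label{a:fix}
\item Undo the groupings in reverse order, each on the members that descend from it. Let $\hat x$ be the family obtained from the last $x$.\label{a:undo}
\end{enumerate}
The Appendix shows that the running time is polynomial in the input size and $1/\zeta$. Let
\[
E(\bar w)=\sum_{w}w^{1-1/q}\log^3(1/w),
\]
where the sum is over the widths in $[w_1,\bar w]$.

\begin{prop}\label{prop:A}
The weight $|\hat x|$ is an integer not exceeding $G(\bar w)$, and $\mu(x^0+\hat x)$ is $\bar w$-integral. Let $K=|x^0+\hat x|$, and let $w'\geq w_1$ be a width. Suppose $x^0+\hat x$ is replaced with loss $\tau$ by $K$ portions of count $N$ and weight 1, which are $w'$-integral and sum to $\mu(x^0+\hat x)$. Then we can find a schedule of cost at most
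\[
\Phi_0+O(E(\bar w))+\tau+2w'K^{1/q},
\]
where $\Phi_0$ is the cost of the input $x^0+x$.
\end{prop}
\begin{proof}
A vertex in Step~\ref{a:lp} has at most $G(w)$ positive coordinates. Hence $|x|\leq G(w)$ after round $w$, and $|x|\leq G(w/2)\leq w^{-2}$ before it. In the first round the latter holds because $m\leq1/w_1$. The weight $|x|$ always changes by an integer. By Proposition~\ref{prop:group}, round $w$ increases $\Phi(f+x)$ by $O(w^{1-1/q}\log^3(1/w))$.

Step~\ref{a:undo} restores the total portion $\mu_0$. It changes each load by at most $N\zeta\log(1/w_1)\leq w_1$, so it loses at most $w_1m^{1/q}\leq w_1^{1-1/q}$. A machine fixed at width $w$ is affected only by groupings of width at most $w$, so it remains $w$-integral. Therefore the rest, $\mu(x^0+\hat x)$, is $\bar w$-integral.

Finally, apply Lemma~\ref{lem:laminar}. At most $G(w/2)$ machines are fixed at width $w$. So the cost grows by at most $\sum_w2wG(w/2)^{1/q}+2w'K^{1/q}$, and the sum is $O(E(\bar w))$.
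\end{proof}

\section{An additive approximation for $P|d_j=d,n_i\leq N|Y$}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $q=1$. Let $w_1\leq\min\{w_0,1/m\}$ and $\zeta\leq w_1^2/N$ be the largest such widths. As in Step~\ref{a:lp}, find a fractional schedule $x$ with $\mu(x)=\mu_0$ whose cost is within $w_1$ of the minimum. Run Algorithm $A$ with an empty reserve and $\bar w=w_0$. Split $\mu(\hat x)$ into $K=|\hat x|=O(1)$ equal portions. They are 1-integral, and they replace $\hat x$ with loss 0. By Proposition~\ref{prop:A}, the total error is $O(E(w_0)+1)=O(\log^4m)$. Since $\pmax=1/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
If $m$ exceeds a constant depending on $\varepsilon$ and $c$, then the error in Theorem~\ref{thm:one} is at most $\varepsilon c\cdot\pmax\log^5m$. Otherwise, round the processing times down to multiples of $\varepsilon c\cdot\pmax/n$. Then solve the problem by dynamic programming over the counts and the loads of all machines. This takes polynomial time, and the error is at most $\varepsilon c\cdot\pmax$.
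\end{proof}

\section{An EPTAS for $P|d_j=d,n_i\leq N|c\cdot\pmax^q+Y_q$}
In this section $q>1$, so $E(\bar w)=O(\bar w^{1-1/q}\log^3(1/\bar w))$ tends to zero with $\bar w$. It remains to schedule the last $K$ machines with a small loss. We describe two algorithms for this, and show that at least one of them succeeds.

Let $\eta\leq w_0$ and $\delta\leq\eta$ be widths that depend only on $\varepsilon$. They are chosen in Section~\ref{sec:comb}. Let $h=1/\eta$, let $\gamma_0$ be the largest width not above $\eta/h!$, and put
\begin{gather*}
H=2h^2\cdot h!,\qquad K_0=G(\eta)+1,\qquad W_0=K_0(3h^2(h+1)+1),\\
W=h(4K_0h+W_0),\qquad B=3(2H+1)^h(W+2)+1 .
\end{gather*}
None of these depends on $\delta$. Let $w_1$ and $\zeta$ be the largest widths with $w_1\leq\min\{\delta,1/m\}$ and $\zeta\leq\min\{w_1^2/N,\gamma_0,1/(N(H+1))\}$.

A {\em progression\/} is a triple $P=(b,u,\gamma)$ with $b\in\{-H,\dots,H\}^h$, $u\in[0,1]$ and $\gamma\in[\gamma_0,1]$. It gives the $k$th $\eta$-cell the {\em label\/} $b_k$ and the {\em center\/} $u+\gamma b_k$. Jobs and smaller cells inherit the label and the center of their $\eta$-cell. Let $\dev_P(\nu)$ be the total distance of the jobs of $\nu$ from their centers. We call $P$ a {\em grid progression\/} if $u$ and $\gamma$ are multiples of $\zeta$. Rounding $u$ and $\gamma$ down gives a grid progression, and it changes $\dev_P$ of a portion of count $N$ by at most 1.

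From now on, $S^*$ is an optimal schedule of the rounded instance with the least sum of squared loads. Its configurations are $\sigma_1,\dots,\sigma_m$, and its cost is $\Phi^*$. Any two of its loads differ by less than 1. Otherwise we could swap a job of the heavier machine with a shorter job of the lighter one. This would not increase the cost, and it would decrease the sum of squares.

\begin{prop}\label{prop:dich}
At least one of the following holds.
\begin{enumerate}[(i)]
\item Some convex combination $\nu$ of $\sigma_1,\dots,\sigma_m$ has $\dev_P(\nu)\geq W+2$ for every progression $P$.
\item Some grid progression $P$ has $\dev_P(\sigma_i)\leq B$ for all $i$.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose (ii) fails, and fix $b$. For each $i$, the pairs $(u,\gamma)\in[0,1]\times[\gamma_0,1]$ with $\dev_P(\sigma_i)\leq B-1$ form a convex set. These sets have no common point. By Helly's theorem, three of them, not necessarily distinct, have none. Take three such configurations for each $b$, and let $\nu$ be the average of these $3(2H+1)^h$ configurations. For every $P$, one of them has $\dev_P>B-1$, which gives (i).
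\end{proof}

\subsection{The algorithm for jobs far from every progression}\label{sec:far}
In case (i) we reserve one machine's worth of jobs, and use them to level the last machines.

\begin{lemma}\label{lem:level}
Let $\nu$ be $\eta$-integral with count $KN$, where $1\leq K\leq K_0$. Suppose $\dev_P(\nu)>W$ for every progression $P$. Then one can split $\nu$ into $K$ portions of count $N$ that are $\eta$-integral and have loads within $\eta$ of $p(\nu)/K$.
\end{lemma}
\begin{proof}
For a non-empty $\eta$-cell $k$, let $n_k$ be its count and $a_k$ its mean size. Let $s_k$ be the load of its upper half minus that of its lower half. Dealing out the counts cyclically gives integers $y_{ik}\in\{\lfloor n_k/K\rfloor,\lceil n_k/K\rceil\}$ with $\sum_iy_{ik}=n_k$ and $\sum_ky_{ik}=N$. Give machine $i$ the fraction $y_{ik}/n_k$ of cell $k$. Its load is $p(\nu)/K+e_i$, where $|e_i|\leq h$ and $\sum e_i=0$. We try two corrections.

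Suppose $s_k\geq2Kh$ for some $k$. Then $n_k\geq K$, so $y_{ik}/n_k\geq1/(2K)\geq|e_i|/s_k$. From machine $i$ subtract $e_i/s_k$ times the upper half of cell $k$, and add the same multiple of the lower half. Now all loads are equal.

Call an integer vector $z\neq0$ on the non-empty cells a {\em relation\/} if $\sum z_k=0$, all $|z_k|\leq3h^2$, and $|a\cdot z|\leq\eta$. Suppose some relation has $n_k|a\cdot z|\geq W_0$ whenever $z_k\neq0$. Choose integers $t_i$ with sum zero and $|t_i+e_i/(a\cdot z)|<1$, and add $t_iz_k$ to $y_{ik}$. The counts remain non-negative, because
\[
|t_iz_k|\leq3h^2(h+1)/|a\cdot z|\leq n_k/K-1 .
\]
The new errors are $|e_i+t_i\,a\cdot z|<\eta$.

Assume that neither correction applies. We construct a progression with $n_k|a_k-u-\gamma b_k|\leq W_0$ for all $k$. Number the cells so that cell 1 has the largest count, and let $u=a_1$. If $|a_k-a_1|\leq\eta$, let $b_k=0$. For $k\neq1$ the required bound follows from the relation with $z_k=1$ and $z_1=-1$. If no other cells are left, let $\gamma=1$.

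Otherwise, let $j$ have the largest count among the remaining cells, and let $\theta=a_j-a_1$. Then $\eta<|\theta|<1$. For every other remaining cell $k$, Dirichlet's approximation theorem gives integers $1\leq\alpha\leq h$ and $\beta$ with
\[
|\alpha(a_k-a_1)-\beta\theta|\leq|\theta|/h\leq\eta .
\]
Here $|\beta|\leq2h^2$. So $z_k=\alpha$, $z_j=-\beta$, $z_1=\beta-\alpha$ is a relation, and $n_k$ is the smallest count involved. Hence $n_k|a_k-a_1-\beta\theta/\alpha|<W_0$. We can therefore take $\gamma=|\theta|/h!$, $b_j=\pm h!$ and $b_k=\pm\beta h!/\alpha$, where the sign is that of $\theta$.

The total distance of the jobs of cell $k$ from $a_k$ is at most $2s_k<4K_0h$. Thus $\dev_P(\nu)\leq h(4K_0h+W_0)=W$, a contradiction.
\end{proof}

\medskip
\textbf{Algorithm $\mathbf B$}
\begin{enumerate}
\item Find fractional schedules $x^0$ and $x$ with $\mu(x^0+x)=\mu_0$, $|x^0|=1$, and $\dev_P(\mu(x^0))\geq W+2$ for all grid progressions $P$. Choose them so that $\Phi(x^0+x)$ is within $w_1$ of the minimum. Stop if there are none.
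\item Run Algorithm $A$ with $\bar w=\eta$.
\item Split $\mu(x^0+\hat x)$ by Lemma~\ref{lem:level}, and output the schedule of Proposition~\ref{prop:A}.
\end{enumerate}

\begin{prop}\label{prop:B}
In case (i), Algorithm $B$ finds a schedule of cost at most $\Phi^*+O(E(\eta))$.
\end{prop}
\begin{proof}
The weights of the convex combination in (i) define a reserve $x^0$, and the rest of $S^*$ defines $x$. So Step 1 has a solution of cost $\Phi^*$. For the reserve actually found, $\dev_P(\mu(x^0+\hat x))\geq\dev_P(\mu(x^0))>W$ for every progression $P$. Hence Lemma~\ref{lem:level} applies. By Proposition~\ref{prop:loss}(b), its loss is at most $\eta K_0^{1/q}=O(E(\eta))$. Now use Proposition~\ref{prop:A} with $w'=\eta$.
\end{proof}

\subsection{The second approximation algorithm}
Fix a grid progression $P$. Let $Z$ be the set of its centers, each moved to the nearest point of $[0,1]$. Then $\dev_Z\leq\dev_P$. A $\delta$-cell is {\em central\/} if it has a point within $\delta$ of its center. There are at most $3h$ central cells, and their jobs are within $2\delta$ of their centers. All other jobs are farther than $\delta$ from their centers.

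\begin{lemma}\label{lem:mod}
There is a positive integer $M$, depending only on $h$ and $H$, with the following property. Let $(v_{ik})$ be a non-negative matrix with at most $3h$ columns, and let $b_k$ be integers with $|b_k|\leq H$. Suppose all the sums $\sum_kv_{ik}$, $\sum_kb_kv_{ik}$ and $\sum_iv_{ik}$ are multiples of $M$. Then one can compute a non-negative integer matrix $v'$ with the same sums and $|v'_{ik}-v_{ik}|\leq M$.
\end{lemma}
\begin{proof}
Consider the polytope of matrices $y$ with $\lfloor v/M\rfloor\leq y\leq\lceil v/M\rceil$ and the same sums as $v/M$. It is non-empty, and its right-hand sides are integers. Let $y$ be a vertex.

Each row lies in its own polytope, defined by its bounds and its two sums. All but at most $3h$ rows are vertices of their own polytopes. Otherwise, more than $3h$ rows could each move both ways along some direction. These directions would be linearly dependent, and a combination of the moves would keep the column sums.

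The rows that are vertices have denominators dividing $M_1=(2H)!$. The other entries, at most $9h^2$ in number, form a vertex of a system with integer coefficients bounded by $H$ and right-hand sides in $\mathbb Z/M_1$. By Cramer's rule, $v'=My$ is integral for $M=M_1\cdot((9h^2)!\,H^{9h^2})!$.
\end{proof}

The {\em type\/} of a configuration consists of its counts in the non-central $\delta$-cells, its counts modulo $M$ in the central ones, and the sum $\beta$ of the labels of its jobs. A type is {\em admissible\/} if its non-central counts sum to at most $B/\delta$, and $|uN+\gamma\beta-p(\mu_0)/m|\leq B+1$. Since $\gamma\geq\gamma_0$, the number of admissible types is bounded by a function of $\varepsilon$. Let $r_{tk}\in\{0,\dots,M-1\}$ be the residue of type $t$ in the central cell $k$.

\medskip
\textbf{Algorithm $\mathbf C$}

Input: a grid progression $P$.
\begin{enumerate}
\item Find a $(Z,B)$-light fractional schedule $x$ with $\mu(x)=\mu_0$ that uses only admissible types. Require that the total weight $m_t$ of each type is an integer, and that $\sum_tm_tr_{tk}$ is congruent modulo $M$ to the count of $\mu_0$ in each central cell $k$. Choose $x$ so that $\Phi(x)$ is within $w_1$ of the minimum. Stop if there is none.
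\item Run Algorithm $A$ with an empty reserve and $\bar w=\delta$, with two changes. Group by Lemma~\ref{lem:light}. In Step~\ref{a:lp} of round $w$, require that $x'$ has the same weight of each type as $x$, and that it is light, with the current bound increased by $25w$.
\item Split $\hat x$ into $K$ parts of weight 1, each within one type. Let $\nu_1,\dots,\nu_K$ be their portions.
\item Make these portions $\delta$-integral by Lemma~\ref{lem:mod}, and output the schedule of Proposition~\ref{prop:A}.
\end{enumerate}

\begin{prop}\label{prop:C}
Let $\delta$ be sufficiently small in terms of $\eta$. If $P$ is as in case (ii), then Algorithm $C$ finds a schedule of cost at most $\Phi^*+O(hM\cdot E(\delta))$.
\end{prop}
\begin{proof}
Each $\sigma_i$ has $\dev_P(\sigma_i)\leq B$ and a load within 1 of the average, so its type is admissible. Hence $S^*$ is a solution in Step 1.

Next we check that Proposition~\ref{prop:A} remains valid in Step 2. The type of a configuration is determined by its counts in the $\delta$-cells. Since $w\leq\delta$, the fractional schedule $x'$ of Lemma~\ref{lem:light} satisfies the added constraints. The lightness bound never exceeds $B+50\delta\leq2B$, so there are $G'=O(\frac{hB}{w}\log\frac{hB}{w})$ groups.

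If $t'$ types are in use, then a vertex has at most $G'+1+t'$ positive coordinates. Each of these types has at least one, and a type with a fractional coordinate has at least two. So at most $2(G'+1)$ coordinates are fractional. If $\delta$ is small enough, then $2(G'+1)\leq G(w)$ for all $w\leq\delta$. The fractional part is light, and its type weights are integers. Thus the proof of Proposition~\ref{prop:A} applies. Undoing the groupings keeps the counts in the $\delta$-cells, so Step 3 is possible.

Let $\nu_i$ have type $t(i)$. Its non-central counts are integers. Write its count in the central cell $k$ as $r_{t(i)k}+v_{ik}$. The row $(v_{ik})_k$ is a convex combination of non-negative vectors divisible by $M$. These vectors all have the same sum and the same label sum, because both are determined by the type. So both row sums are multiples of $M$. The column sums are multiples of $M$ by the congruences of Step 1, since the total type weights are unchanged and the fixed machines have the residues of their types.

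Apply Lemma~\ref{lem:mod}, and realize the new counts by moving fractions of jobs within the central cells. The portions become $\delta$-integral. Each keeps its count and its label sum, and hence the sum of the centers of its jobs. A count of at most $3hM$ enters or leaves it, so its load changes by at most $6hM\delta$.

Step 3 has loss 0 by Proposition~\ref{prop:loss}(b). Step 4 has loss at most $6hM\delta\,G(\delta)^{1/q}=O(hM\cdot E(\delta))$ by Proposition~\ref{prop:loss}(a). Now use Proposition~\ref{prop:A} with $w'=\delta$.
\end{proof}

\subsection{The combined method}\label{sec:comb}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First choose $\eta$ so that the error in Proposition~\ref{prop:B} is at most $\varepsilon/8$. This fixes $h$, $H$, $B$ and $M$. Then choose $\delta\leq\varepsilon/16$ so that Proposition~\ref{prop:C} applies with an error of at most $\varepsilon/8$.

\medskip
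\textbf{Algorithm EPTAS}
\begin{enumerate}
\item Run Algorithm $B$.
\item Run Algorithm $C$ for every grid progression.
\item Output the cheapest schedule found, up to an accuracy of $\varepsilon/8$.
\end{enumerate}
By Propositions~\ref{prop:dich}--\ref{prop:C}, the output costs at most $\Phi^*+\varepsilon/4$. Returning to the unrounded processing times adds an error of at most $2w_1\leq\varepsilon/8$. The total error is below $\varepsilon/2=\varepsilon\pmax$.

There are $O((2H+1)^h\zeta^{-2})$ grid progressions, and $1/\zeta$ is at most a function of $\varepsilon$ times $n^3$. Together with the implementation in the Appendix, this gives the running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $T=c\cdot\pmax^q$. By Theorem~\ref{thm:main} and Minkowski's inequality,
\[
(T+Y_q(S))^{1/q}\leq(T+Y_q(S^*))^{1/q}+\varepsilon\pmax\leq(1+\varepsilon c^{-1/q})(T+Y_q(S^*))^{1/q}.
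\]
The same argument applies to $D_q$.
\end{proof}

\section{Final remark}
For every rational $q>1$, the shift $c\cdot\pmax^q$ admits an approximation scheme. For the late work itself a polylogarithmic gap remains, because the rounds of Algorithm $A$ no longer have summable losses. Is there a PTAS for $P|d_j=d,n_i\leq N|\pmax+Y$? Furthermore, the function $F$ in Theorem~\ref{thm:main} grows extremely fast, and we do not know whether it can be made singly exponential.

\section{Appendix}

We use the Hardy--Littlewood--P\'olya theorem \citep[see][]{moa}. Let $r$ and $a$ be vectors of the same length and sum. If for every $t$ the $t$ largest entries of $r$ sum to at most the $t$ largest entries of $a$, then $r=Qa$ for a doubly stochastic matrix $Q$.

\begin{proof}[Proof of Lemma~\ref{lem:dep}]
Consider the vectors between $\lfloor y\rfloor$ and $\lceil y\rceil$ that agree with $y$ in the class sums and in the products with all $\varphi_t$. Draw a random vertex of this polytope with mean $y$. If $k$ classes contain fractional entries of the vertex, then there are at least $2k$ and at most $k+r$ such entries. So there are at most $2r$ of them.

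Round these entries up or down at random, keeping their means and the class sums. This is possible because the bounds and the class sums alone define an integral polytope. The rounding moves a total amount of at most $r$, within classes. So the product with $\varphi_t$ changes by at most $r\omega_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laminar}]
For $w=1,1/2,\dots,2\zeta$ we process the set $I$ of machines with $w^{(i)}\geq w$. By induction their portions are $w$-integral. Their sum is $w/2$-integral, since $\mu_0$ and all other portions are. Sort this sum, and cut it into {\em chunks\/} of count 1. Each chunk lies in one $w/2$-cell. We treat it as a job whose length is its load.

Fix a $w$-cell, and divide the part of each machine of $I$ in this cell into equal portions of count 1. Any $t$ of these have at most the load of the $t$ largest chunks of the cell, with equality if we take all of them. By the Hardy--Littlewood--P\'olya theorem, the chunks have a fractional assignment with the present counts and loads. It can be found by linear programming.

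Lemma~\ref{lem:slot} turns it into an assignment of whole chunks, changing each load by at most $w$. The portions of $I$ are now $w/2$-integral. At the end all portions are $\zeta$-integral, that is, integral. The errors of machine $i$ sum to at most $2w^{(i)}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:core}]
Since $\varphi$ has slope $\pm1$ on the core, we may work with distances from the center instead of sizes. List the distances of the jobs of $\mu$ as a non-increasing step function $v(t)$, $0\leq t\leq|\mu|$. By lightness, $\Omega=\int v\leq(|x|+1)B$. Let $\rho=w/h$. If $\Omega\leq2\rho$, then one group suffices, because the total distance from the mean is at most $2\Omega$.

Otherwise, the initial and the final segment of integral $\rho$ form two {\em end groups\/}. Replace $v$ by its mean on each of them. The resulting function $\tilde v$ is non-increasing, and $\int|\tilde v-v|\leq4\rho$. Let $U(t)=\int_0^t\tilde v$.

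For $v^*\geq0$, let $r(t)$ be the point of $[(1-\lambda)\tilde v(t),(1+\lambda)\tilde v(t)]$ closest to $v^*$. By continuity we can choose $v^*$ so that $\int r=\Omega$. The function $r$ is non-increasing. It equals $(1-\lambda)\tilde v$, $v^*$ and $(1+\lambda)\tilde v$ on three consecutive {\em zones\/}, some of which may be empty. Let $R(t)=\int_0^tr$. The difference $\tilde v-r$ is first non-negative and then non-positive, so $R\leq U$.

Between the end groups, cut at the zone boundaries, and wherever $U(t)$ or $\Omega-U(t)$ equals $\rho(1+\lambda)^i$ for an integer $i\geq0$. The segments are the remaining groups. As $\Omega/\rho\leq2hB/w^3$, their number is as claimed. Let $a(t)$ be the mean of the group at position $t$, and $A(t)=\int_0^ta$. Then $A=U$ at the group boundaries.

We show that $R\leq A$. On an end group, and on a group in the middle zone, both functions are linear, so this follows from $R\leq U$. On any other group $[t_1,t_2]$ in the first zone,
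\[
R(t)\leq(1-\lambda)U(t_2)\leq U(t_1)\leq A(t).
\]
On any other group $[t_1,t_2]$ in the last zone,
\[
\Omega-R(t)\geq(1+\lambda)(\Omega-U(t_2))\geq\Omega-U(t_1)\geq\Omega-A(t).
\]

All breakpoints are rational, so we can divide $[0,|\mu|]$ into equal intervals on which $v$, $r$ and $a$ are constant. The Hardy--Littlewood--P\'olya theorem gives each position $t$ a distribution on the groups with mean $r(t)$, such that each group is used exactly according to its count. Let $\pi_v$ be the average of these distributions over the positions of size $v$. The bound on $\xi$ follows from
\[
|r(t)-v(t)|\leq\lambda v(t)+(1+\lambda)|\tilde v(t)-v(t)|
\]
and $4(1+\lambda)\rho\leq6\rho$.
\end{proof}

\begin{proof}[Implementation of Algorithms $A$, $B$ and $C$]
Build a configuration one job at a time, and record its count and its load. In Algorithm $C$, record also $\dev_Z$, the label sum, the residues, and the non-central counts up to a total of $B/\delta$. These states form an acyclic network whose paths of $N$ arcs represent the configurations. Its size is polynomial in $N$ and $1/\zeta$, times a function of $\varepsilon$. A fractional schedule is a flow in this network, and all our constraints are linear in the flow, apart from the integrality conditions below. Algorithm $B$ uses two flows.

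For a given $T$, we decide whether $\Phi(f+x')\leq T$ is attainable by minimizing the linear function $\sum x'_\sigma\psi(g(p(\sigma))/T)$. We find $T$ by binary search. The coefficients are needed only to polynomially many bits, since $\psi(t/(1+\theta))\leq\psi(t)/(1+\theta)$ for $\theta\geq0$. We decompose the flow into paths, and then pass to an optimal vertex supported on these configurations.

In Step 1 of Algorithm $C$, the numbers $m_t$ and one quotient for each congruence are integer variables. Their number depends only on $\varepsilon$. So the mixed integer algorithm of \citet{lenstra} runs within the required time.

It remains to bound the encoding lengths. In each round, the group counts are affine combinations of the weights of $x$. Their coefficients have a common denominator whose length is bounded by a polynomial, independently of the earlier rounds. Passing to a vertex multiplies the common denominator by a determinant whose length is bounded in the same way. Hence the encoding lengths grow only additively over the rounds.
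\end{proof}

\end{document}
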